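# On the Tractability Frontier of Constrained Open-World Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints on an open-world probabilistic database limit how much may be added to each relation, and so turn query evaluation into an optimization problem. Friedman and Van den Broeck asked whether this problem has a complexity dichotomy. We prove a decidable PTIME versus NP-hard dichotomy for all unions of conjunctive queries when budgets count added tuples and each missing tuple has its own probability threshold. In the original setting of one common threshold, we prove that every query with an inversion is NP-hard, and we obtain dichotomies for two syntactic classes, though not for all queries. Some inversion-free queries are also NP-hard there, so the published tractability theorem for that class fails unless P = NP. In its place we give a fully polynomial approximation scheme for every inversion-free query.

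## 1 Introduction

A knowledge base extracted from data is uncertain about the facts it contains and silent about many that are true. A useful model must account for both defects, and its users need to know which queries it can still answer efficiently.

For probabilistic databases (PDBs), which address the first defect, the answer is known. Every union of conjunctive queries (UCQ) is either in PTIME, and then called *safe*, or #P-hard [Dalvi and Suciu, 2012]. Open-world PDBs address the second by letting each missing tuple take any probability up to a threshold $\lambda$ [Ceylan et al., 2016]. To keep the resulting upper bounds informative, Friedman and Van den Broeck [2019] add *mean tuple probability* (MTP) constraints, which give each relation a budget.

Their paper has three main results. Its Theorem 4 states that inversion-free queries are in PTIME under an MTP constraint. Its Theorem 5 exhibits one safe query, with an inversion, that is NP-hard. Its Theorem 6 yields a $(1-1/e)$-approximation for safe UCQs without self-joins under one constraint. The authors ask how hard the other queries are and whether there is a dichotomy. We know of no later answer.

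We identify a decidable property of a query, a *conflict*, that governs the complexity. Constants and self-joins are allowed.

- **A dichotomy for all UCQs under individual thresholds.** Suppose that budgets count added tuples and each missing tuple has its own threshold. Conflict-free queries are in PTIME, even with a constraint on every relation. All other UCQs are NP-hard with a single constraint.
- **Hardness under a common threshold.** For every fixed rational $\lambda\in(0,1]$, every UCQ with an inversion is NP-hard. So is the inversion-free query $R(x),S(x),R(y),T(y)$, which refutes the earlier Theorem 4 unless P = NP. We obtain dichotomies for ranked conjunctive queries and for UCQs in which every variable joins two different relations. Some inversion-free queries remain unclassified in this setting.
- **Approximation.** Every inversion-free query has a fully polynomial approximation scheme. For the class of safe UCQs without self-joins, the factor $1-1/e$ cannot be improved unless P = NP.

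Section 2 fixes the model, and Section 3 introduces conflicts. Sections 4 and 5 treat exact and approximate evaluation. Section 6 covers related work and open problems. Proofs not given in the text are in the appendix.

## 2 Background

### 2.1 Queries and Lineage

Constants come from an infinite supply. A *tuple* is a ground atom, and a *world* is a finite set of tuples. A UCQ $Q$ is a nonempty disjunction of existentially quantified, nonempty conjunctions of atoms. It has *no self-joins* if no disjunct uses a relation twice. A conjunctive query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint.

We write $Q(D)$ for the truth value of $Q$ in the world $D$. Throughout, $C_0$ is the set of constants of $Q$ and $r$ is its maximum arity. The query is fixed, and probabilities are rationals in binary.

The *lineage* of $Q$ on a finite set $V$ of tuples is the Boolean function $D\mapsto Q(D)$ on subsets of $V$. A function has *width* at most $w$ in a variable order if the assignments to each prefix leave at most $w$ distinct subfunctions. Equivalently, it has a layered ordered binary decision diagram (OBDD) with at most $w$ nodes per layer.

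We use *inversion-free* in the sense of Jha and Suciu [2011], as the earlier work does, and need only their characterization.

**Fact** [Jha and Suciu, 2011]. *The lineages of an inversion-free UCQ have OBDDs of bounded width, constructible in polynomial time. The lineages of any other UCQ do not have OBDDs of polynomial size.*

### 2.2 Constrained Open-World Probabilistic Databases

An instance consists of a PDB $\mathcal P$, which assigns probabilities to finitely many tuples, and a finite set $O$ of other tuples, called *open*. All remaining tuples have probability zero. Over a finite domain these zeros can be listed in polynomial time, so this agrees with treating every unlisted tuple as open.

A *completion* assigns probabilities to $O$, and all tuples are independent. Bounding the mean probability of a relation amounts to bounding the mass added to it. We take this bound to be non-strict, so that maxima exist.

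**Definition 1.** Each of the following problems asks for the largest probability $\overline P(Q)$ of $Q$ over feasible completions.

- $\mathrm{MTP}(Q)$: given $\lambda$ and integer budgets $B_R$, choose $X\subseteq O$ with at most $B_R$ tuples from each relation $R$. Tuples of $X$ receive probability $\lambda$, and other open tuples receive $0$.
- $\mathrm{MTP}^{\rm ind}(Q)$: the same, except that each $t\in X$ receives its own threshold $\lambda_t$, given in the input.
- $\mathrm{MTP}^{\rm frac}(Q)$: give each open tuple a probability in $[0,\lambda]$, with total at most $b_R$ in each relation $R$.

Friedman and Van den Broeck define the third problem and develop their algorithms for the first. With self-joins the two can differ: for $R(a)\wedge R(b)$ with mass $\lambda$, the optima are $\lambda^2/4$ and $0$. We therefore keep them apart.

NP-hardness of exact evaluation refers to deciding whether $\overline P(Q)$ is at least a given rational. It holds *with a single constraint* if all open tuples lie in one relation.

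## 3 Conflicts

### 3.1 Motivation

Consider the query
$$Q_1=R(x),S(x),R(y),T(y).$$
It is inversion-free, since an inversion needs an atom with two variables. Let the tuples $R(j)$ be open, and let $S(j)$ and $T(j)$ have probabilities $s_j$ and $t_j$. Choosing $X$ gives
$$P(\neg Q_1)=\prod_{j\in X}(1-\lambda s_j)+\prod_{j\in X}(1-\lambda t_j)-\prod_{j\in X}\bigl(1-\lambda(s_j+t_j-s_jt_j)\bigr).$$

The earlier algorithm builds a separate table for each inclusion–exclusion term. However, one set $X$ must serve all the terms. If the last term is negligible and the product of the first two is fixed, then the task is to make those two equal, which is a partition problem. The cause is that $R(j)$ helps two necessary conditions of $Q_1$ in different ways. We now define this situation for arbitrary queries.

### 3.2 Formalization

Let $C\supseteq C_0$ be a finite set of constants.

- A tuple is *$C$-ground* if all its constants are in $C$.
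- A nonempty world is *$C$-connected* if it is connected when we link tuples that share a constant outside $C$. A $C$-ground tuple thus forms a component by itself.
- Two worlds are *$C$-separated* if they share no constant outside $C$.
- A *$C$-copy* of a world is its image under a permutation of the constants that fixes $C$ pointwise.

We omit $C$ when it is clear.

**Definition 2.** A *$C$-clause* $d$ is given by a finite nonempty list of $C$-connected worlds. It holds in $D$ if $D$ contains a $C$-copy of one of them. A *minterm* of $d$ is an inclusion-minimal world satisfying $d$. We write $\mathcal M_t(d)$ for the set of minterms that contain the tuple $t$.

Minterms are connected, and a disjunction of clauses is a clause. A connected subset of the union of two separated worlds lies in one of them. Hence
$$d(D\cup D')=d(D)\vee d(D')\qquad\text{for separated }D,D'.\tag{1}$$

The next lemma is a version of the conjunctive normal form of Dalvi and Suciu [2012].

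**Lemma 1.** *One can compute $C$-clauses $d_1,\dots,d_m$, none implying another, with $Q\equiv d_1\wedge\dots\wedge d_m$. They are unique up to order and equivalence. For each $i$ there is a world $W_i$ that falsifies $d_i$ and satisfies every other $d_j$.*

We call these clauses the *$C$-normal form* of $Q$, and $W_i$ a *witness* for $d_i$. By (1),
$$d_i(D)=Q(D\cup W)\qquad\text{for every copy }W\text{ of }W_i\text{ separated from }D.\tag{2}$$

**Definition 3.** $Q$ has a *conflict* if there are a set $C\supseteq C_0$ with $|C\setminus C_0|\le r$, clauses $d_i,d_j$ of the $C$-normal form, and a tuple $t$, such that $\mathcal M_t(d_i)$ and $\mathcal M_t(d_j)$ are nonempty and different. The conflict is *strong* if $\{t\}$ is a minterm of neither clause.

Both properties are decidable. Minterms have bounded size, so up to renaming there are finitely many choices of $C$, $t$ and a minterm through $t$.

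For example, $Q_1$ has a strong conflict at $R(a)$, with $C=\emptyset$. So does
$$Q_2=R(x),S(x),U(y)\ \vee\ R(z),T(z),$$
which is inversion-free and has no self-joins. Its clauses are $\exists x\,R(x)S(x)\vee\exists z\,R(z)T(z)$ and $\exists y\,U(y)\vee\exists z\,R(z)T(z)$.

In contrast, $R(x),S(x)\vee S(y),T(y)\vee R(z),T(z)$ is conflict-free. It has one clause for $C=\emptyset$, and its clauses for $C=\{a\}$ differ only in ground tuples.

### 3.3 Lineage Properties

For a clause $d$, join two tuples when they lie in a common minterm. A *block* of $d$ is a connected component of this graph with at least two tuples. Blocks may be infinite. A block of $d$ contains no ground tuple and no singleton minterm of $d$.

**Lemma 2.** *Suppose that $Q$ has no strong conflict, and let $|C\setminus C_0|\le r$. Consider the clauses of the $C$-normal form.*

1. *If a block of $d_i$ meets a block of $d_j$, then the blocks are equal and the two clauses have the same minterms in it.*
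2. *If some tuple of a block contains every constant of $C\setminus C_0$, then some constant outside $C$ occurs in every tuple of that block.*

The constant in part 2 plays the role of the separator variable in lifted inference. It lets us recurse by adding one constant to $C$ at a time.

Call a formula *read-once* if it is a tree of arbitrary monotone Boolean gates in which each tuple labels at most one leaf.

**Theorem 3.**

1. *If $Q$ has no conflict, then its lineages have read-once formulas of bounded fan-in, constructible in polynomial time.*
2. *If $Q$ has no strong conflict, then its lineages have bounded width. In particular, $Q$ is inversion-free.*

## 4 Exact MTP Query Evaluation

### 4.1 An Algorithm for Conflict-Free Queries

On a read-once formula, dynamic programming over budgets, as proposed by Friedman and Van den Broeck, is sound.

**Theorem 4.** *If $Q$ has no conflict, then $\mathrm{MTP}^{\rm ind}(Q)$ and $\mathrm{MTP}(Q)$ are in PTIME.*

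*Proof.* Build the formula of Theorem 3 on the tuples of $\mathcal P$ and $O$. A budget vector $\beta$ has one entry in $\{0,\dots,|O|\}$ for each relation of $Q$. Let $A(v,\beta)$ be the largest probability of node $v$ when the tuples added below $v$ respect $\beta$. The values at leaves are immediate.

The children $v_1,\dots,v_k$ of a gate depend on disjoint sets of tuples. The gate's probability is therefore a multilinear function $\phi_v$ of theirs. It is nondecreasing because the gate is monotone. Hence
$$A(v,\beta)=\max_{\beta_1+\dots+\beta_k\le\beta}\phi_v\bigl(A(v_1,\beta_1),\dots,A(v_k,\beta_k)\bigr).$$
Both $k$ and the number of relations are bounded, so there are polynomially many cases. Every entry has a denominator dividing the product of the input denominators, and so has polynomial length. ∎

### 4.2 Queries with Conflicts

**Theorem 5.**

1. *If $Q$ has a conflict, then $\mathrm{MTP}^{\rm ind}(Q)$ is NP-hard with a single constraint.*
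2. *If $Q$ has a strong conflict, then $\mathrm{MTP}(Q)$ and $\mathrm{MTP}^{\rm frac}(Q)$ are NP-hard with a single constraint, for every fixed rational $\lambda\in(0,1]$.*

The proof reproduces the situation of Section 3.1 inside an arbitrary query. A background database of witnesses makes it unlikely that two clauses fail together, and gives comparable weight to two clauses that react differently to the open tuples. We add one gadget for each number of a partition instance, perturbing its probabilities according to that number. The failure probability then depends on the completion through the squared imbalance of the partition, up to a controlled error.

Theorems 4 and 5 give our main result.

**Theorem 6 (Dichotomy).** *For every UCQ $Q$, the problem $\mathrm{MTP}^{\rm ind}(Q)$ is in PTIME if $Q$ is conflict-free, and is NP-hard with a single constraint otherwise. It is decidable which case holds.*

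We now turn to a common threshold. A conjunctive query is *minimal* if it is not equivalent to a proper subquery. It is *ranked* if it has no constants and its variables can be ordered so that every atom lists them in strictly increasing order.

**Theorem 7 (Common threshold).** *The following hold for $\mathrm{MTP}(Q)$. Each hardness claim holds with a single constraint and any fixed rational $\lambda\in(0,1]$.*

1. *Every UCQ that is not inversion-free is NP-hard.*
2. *The inversion-free queries $Q_1$ and $Q_2$ are NP-hard.*
3. *Suppose that, in each disjunct of $Q$, every variable occurs in atoms of two different relations. Then $Q$ is in PTIME if it is conflict-free, and NP-hard otherwise.*
4. *A minimal ranked conjunctive query is in PTIME if it is hierarchical and has no self-joins, and NP-hard otherwise.*

*Parts 1 and 2 also hold for $\mathrm{MTP}^{\rm frac}(Q)$.*

A conflict that is not strong need not cause hardness under a common threshold. The query $Q_3=R(x),S(x)\vee R(y),T(z)$ has a conflict at $R(a)$, between the minterms $\{R(a)\}$ and $\{R(a),S(a)\}$. So $\mathrm{MTP}^{\rm ind}(Q_3)$ is NP-hard. On the other hand,
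$$P(Q_3)=P(\exists z\,T(z))\,P(\exists y\,R(y))+P(\neg\exists z\,T(z))\,P(\exists x\,R(x)S(x)).$$
With a common threshold, spending the budgets in full fixes every factor except the last, which Theorem 4 maximizes. Thus $\mathrm{MTP}(Q_3)$ is in PTIME.

## 5 Approximate MTP Query Evaluation

The *gain* of a completion is the amount by which it raises the probability of $Q$ above the closed-world value $P_{\mathcal P}(Q)$. The earlier factor $1-1/e$ is a guarantee on the gain. Any such guarantee implies the same one for the probability itself.

### 5.1 A Scheme for Inversion-Free Queries

**Theorem 8.** *Let $Q$ be inversion-free and $0<\varepsilon<1$. For each problem in Definition 1, a feasible completion with at least $1-\varepsilon$ times the optimal gain can be found in time polynomial in the input size and $1/\varepsilon$.*

Self-joins are allowed, as are constraints on all relations at once. If $P_\varepsilon(Q)$ is the probability under the returned completion, then
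$$P_\varepsilon(Q)\le\overline P(Q)\le\frac{P_\varepsilon(Q)-\varepsilon P_{\mathcal P}(Q)}{1-\varepsilon}.$$

The algorithm replaces the single number per budget in Theorem 4 by a list of distributions over OBDD nodes, which it keeps short by rounding.

### 5.2 The Limit for Safe Queries

No such scheme covers all safe queries unless P = NP.

**Proposition 9.** *For every $\varepsilon>0$ there is a safe UCQ without self-joins for which it is NP-hard to approximate $\overline P(Q)$, or the optimal gain, within a factor $1-1/e+\varepsilon$. This holds for $\mathrm{MTP}(Q)$ with $\lambda=1$ and a single constraint.*

## 6 Discussion, Future & Related Work

Conflicts classify all UCQs under individual thresholds. Under a common threshold, we have not classified the queries that have conflicts but no strong conflict. All of them are inversion-free by Theorem 3, so Theorem 8 applies to them. We also leave open exact algorithms for fractional completions, and the question of precisely which queries have approximation schemes.

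The closest work is that of Friedman and Van den Broeck [2019]. The model, the recurrence over budgets, and the query that we generalize in Proposition 9 are theirs. Normal forms, ranking and separators come from Dalvi and Suciu [2012], although we do not use their hardness theorem. Read-once and OBDD lineages were studied by Olteanu and Huang [2008] and Jha and Suciu [2011]. Abo Khamis et al. [2025] prove a dichotomy for a related problem, adding a bounded number of facts to maximize the number of answers. It concerns conjunctive queries without self-joins, and also uses a recurrence over budgets.

Several of our tools come from other settings. Partition has been encoded in products of probabilities to prove hardness for credal networks [Mauá et al., 2013]. There the reduction designs the network, whereas ours must work inside any given query with a conflict. The rounding in Theorem 8 follows Papadimitriou and Yannakakis [2000] and its use for influence diagrams by Mauá et al. [2012]. The hardness proof for fractional completions uses pipage rounding [Ageev and Sviridenko, 2004].

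## A Proofs

### A.1 Proof of Lemma 1

Let $M$ range over the worlds obtained by substituting constants for the variables of a disjunct of $Q$. There are finitely many up to $C$-copies. Write $[K]$ for the clause "contains a copy of $K$". Then
$$Q\equiv\bigvee_M\ \bigwedge_{K\text{ a }C\text{-connected component of }M}[K].$$
The forward implication is clear. For the converse, distinct components share no constant outside $C$. The maps that copy them into a world therefore combine into one homomorphism from $M$ that fixes $C$, and this gives a match of the disjunct.

Distribute to obtain a conjunction of clauses, and repeatedly delete a clause implied by another. One clause implies another exactly when each of its listed worlds satisfies the other, so this is effective.

For each $j\ne i$, choose a world satisfying $d_j\wedge\neg d_i$. By (1), a union of pairwise separated copies of these worlds is a witness $W_i$. If $m=1$, this union is empty.

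Finally, if $Q$ implies a clause $d$, then some $d_i$ implies $d$. Otherwise a separated union of worlds satisfying $d_i\wedge\neg d$, one for each $i$, would satisfy $Q\wedge\neg d$. Applying this in both directions to two normal forms shows that they have the same clauses. ∎

### A.2 Proof of Lemma 2

**Part 1.** Let $t$ lie in both blocks. As there is no strong conflict, $\mathcal M_t(d_i)=\mathcal M_t(d_j)$. Every neighbour of $t$ in either block therefore lies in both. The claim follows by connectivity.

**Part 2.** Let $K$ be a block of the clause $d$, and let $t\in K$ contain all of $C\setminus C_0$. Let $A$ be the set of constants of $t$ outside $C$, and put $C'=C\cup A$. All of $C'\setminus C_0$ occurs in $t$, so part 1 applies to $C'$. Suppose for a contradiction that each $a\in A$ is missing from some tuple $t_a\in K$.

*Some minterm $M\subseteq K$ of $d$ avoids $A$.* Exchanging $a\in A$ with a fresh constant permutes the minterms of $d$ and fixes $t_a$. It therefore maps $K$ onto itself. Start with any minterm in $K$ and apply one such exchange for each $a$. Note that $|M|\ge2$.

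*The clause $d$ is a conjunction of clauses of the $C'$-normal form.* Take a witness $W$ for $d$ that avoids $A$. Let $\mathcal E$ be the set of clauses of the $C'$-normal form that are false in $W$. It is nonempty because $W$ falsifies $Q$. Given a world $D$, choose a $C'$-copy $W'$ of $W$ that is $C'$-separated from $D$. Since $W'$ avoids $A$, it is also $C$-separated from $D$. By (2) for $C$ and (1) for $C'$,
$$d(D)=Q(D\cup W')=\bigwedge_{d'\in\mathcal E}d'(D).$$

*The world $M$ is a minterm of every $d'\in\mathcal E$.* It satisfies $d'$ by the last equation. Suppose that some $D\subsetneq M$ also satisfies $d'$. Take a witness $W''$ for $d'$ that is $C'$-separated from $D$. Since $D$ avoids $A$, the two worlds are $C$-separated. Their union satisfies $Q$, and hence $d$. But $D$ falsifies $d$ by minimality of $M$, and $W''$ falsifies $d$ because it falsifies $d'$. This contradicts (1).

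By part 1 for $C'$, all clauses in $\mathcal E$ now have the same block $K'\supseteq M$, with the same minterms in it. Let $h$ be the disjunction of those minterms. Each $d'\in\mathcal E$ is the disjunction of $h$ and a function of the tuples outside $K'$. By distributivity, the same is true of $d$. Every minterm of $d$ therefore lies inside $K'$ or is disjoint from it.

Since $K$ is connected and meets $K'$, we get $K\subseteq K'$. In particular $t\in K'$. This is impossible, because $t$ is $C'$-ground. ∎

### A.3 Proof of Theorem 3

We treat a more general family of functions. Let $A$ be a set of constants outside $C_0$. Let $V$ be a finite nonempty set of tuples, each containing all of $A$, so that $|A|\le r$. For a world $F$ disjoint from $V$, define
$$Q_{V,F}(D)=Q(D\cup F)\qquad(D\subseteq V).$$
Lineages are the case $A=F=\emptyset$. We use downward induction on $|A|$.

Let $d_1,\dots,d_m$ be the normal form for $C=C_0\cup A$. Define the *cells* to be the blocks of these clauses, together with a singleton for each tuple in no block. By Lemma 2(1), the cells partition all tuples. Every minterm of every $d_i$ lies in one cell.

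For a cell $Z$ meeting $V$, put $h_{i,Z}(D)=d_i((D\cup F)\cap Z)$. Then
$$Q_{V,F}=\bigwedge_{i=1}^m\Bigl(d_i(F)\vee\bigvee_{Z\cap V\ne\emptyset}h_{i,Z}\Bigr).\tag{3}$$

If $Z$ is a singleton, then $h_{i,Z}$ is a constant or a single variable.

If $Z$ is a block, Lemma 2(2) gives a constant $a\notin C$ common to all tuples of $V\cap Z$. In particular, this case cannot occur when $|A|=r$. Let $W$ be a copy of $W_i$ separated from $V\cup F$. It is disjoint from $V\cap Z$, because blocks contain no ground tuples. By (2),
$$h_{i,Z}=Q_{V\cap Z,\ (F\cap Z)\cup W}.$$
This function belongs to our family for the larger set $A\cup\{a\}$.

**Part 1.** Let $J(Z)$ be the set of $i$ such that $d_i$ has a minterm in $Z$. These clauses all have the same minterms in $Z$. For a singleton cell this is clear. Suppose that $Z$ is a block of $d_j$ and that $d_i$ has a minterm through $t\in Z$. As there is no conflict, $\mathcal M_t(d_i)=\mathcal M_t(d_j)$. So $t$ lies in a block of $d_i$, and Lemma 2(1) applies.

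Thus $h_{i,Z}$ is one function $h_Z$ for all $i\in J(Z)$, and is false for other $i$. For nonempty $J\subseteq[m]$, let $Y_J$ be the disjunction of the $h_Z$ with $J(Z)=J$. Equation (3) becomes
$$Q_{V,F}=\bigwedge_i\Bigl(d_i(F)\vee\bigvee_{J\ni i}Y_J\Bigr).$$
This is a single monotone gate on fewer than $2^m$ inputs $Y_J$. Each $Y_J$ is a tree of binary OR gates over functions $h_Z$, and each $h_Z$ is used once. Induction gives a read-once formula of bounded fan-in.

Whether two tuples share a cell is invariant under permutations fixing $C$. It thus depends only on their relations and on the equalities among their arguments and the elements of $C$. For each $|A|$ this is a finite table, which we build into the algorithm. The recursion has at most $r+1$ levels, the sets $V$ on one level are disjoint, and $F$ has bounded size. The construction therefore takes polynomial time.

**Part 2.** We show that $V$ has an order, independent of $F$, in which every $Q_{V,F}$ has bounded width. Order each $V\cap Z$ by induction, and concatenate these orders. Let $w'\ge2$ bound the widths of all the $h_{i,Z}$.

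Consider a prefix ending in the cell $Z$. By (3), the remaining subfunction is determined by two items for each $i$: whether an earlier cell has satisfied $d_i$, and the current subfunction of $h_{i,Z}$. The width is therefore at most $(2w')^m$. There are at most $r+1$ levels, so the final bound depends only on $Q$. By the Fact in Section 2.1, $Q$ is inversion-free. ∎

### A.4 Proof of Theorem 5

We prove both parts together, calling them the *individual case* and the *common case*. Let the conflict, which is strong in the common case, be between $d_1$ and $d_2$ at the tuple $t$. By symmetry, assume that there is $M\in\mathcal M_t(d_1)\setminus\mathcal M_t(d_2)$. The tuple $t$ is not ground, since otherwise $\{t\}$ would be the only possible minterm through it.

For nonempty $J\subseteq[m]$, write $d_J=\bigvee_{i\in J}d_i$. We abbreviate the subscript $\{i\}$ to $i$. Numerical constants in this proof depend only on $Q$ and $\lambda$.

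**The gadget.** Let $E$ be the union of $M$ and one member of each nonempty $\mathcal M_t(d_i)$. It contains no ground tuple. The tuple $t$ is open with threshold $z_t$, and each other $g\in E$ has probability $z_g$.

In the individual case, all these numbers are parameters, and we set $E^*=E$. In the common case, $z_t=\lambda$ and $E^*=E\setminus\{t\}$. The parameter vector is $z\in(0,1)^{E^*}$.

Let $D$ be the random subset of $E\setminus\{t\}$ with these probabilities. Call $D$ *pivotal* for a clause if $D$ falsifies it and $D\cup\{t\}$ satisfies it. Define
$$f_J=P(D\text{ falsifies }d_J),\qquad q_J=P(D\text{ is pivotal for }d_J),\qquad\alpha_J=1-z_tq_J/f_J.$$
Here $f_J>0$, because the empty world falsifies every clause. The gadget falsifies $d_J$ with probability $f_J$ if $t$ is not added, and with probability $f_J\alpha_J$ if it is. Both are polynomials in $z$.

Let $I$ be the set of $i$ with $\mathcal M_t(d_i)\ne\emptyset$, excluding in the common case those for which $\{t\}$ is a minterm. Then $1,2\in I$. Call $J$ *active* if it meets $I$ and, in the common case, $\{t\}$ falsifies $d_J$. We will use three facts.

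- The active singletons are those of $I$.
- If $J$ is inactive, then $\alpha_J$ is the constant $1$ or $1-\lambda$.
- If $J$ is active, then $\alpha_J>0$. In the individual case $z_t<1$. In the common case the empty set is not pivotal, so $q_J<f_J$.

For active $J$, let the linear form $\ell_J$ be the differential of $\log\alpha_J$ at $z$. Thus $\ell_J(u)$ is the derivative in direction $u$.

**Lemma 10.** *There is a rational $z$ such that $\ell_1$ and $\ell_2$ are linearly independent, and $\ell_i(z)<0$ for every $i\in I$.*

*Proof.* Put $z_g=\delta^{a_g}$ for $g\in E^*$. The exponents $a_g$ are distinct powers of two, with the smallest assigned to $M\setminus\{t\}$.

For $i\in I$, pivotal sets for $d_i$ exist, and exactly one has least total exponent. It is inclusion-minimal among pivotal sets, so it equals $M_i\setminus\{t\}$ for some $M_i\in\mathcal M_t(d_i)$. The choice of exponents gives $M_1=M$. Hence $M_2\ne M_1$.

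Both $q_i$ and $f_i$ are sums of terms $\prod_{g\in D}z_g\prod_{g\notin D}(1-z_g)$, with $g$ ranging over $E\setminus\{t\}$. As $\delta\to0$, the term of $M_i\setminus\{t\}$ dominates $q_i$, and the term of $\emptyset$ dominates $f_i$. For $g\neq t$, the operator $z_g\partial_g$ multiplies a term by $1$ if $g\in D$, and by $-z_g/(1-z_g)$ otherwise. Writing $\pi_i=z_tq_i/f_i$, we obtain
$$(z_g\,\partial_g\log\pi_i)_{g\in E^*}\longrightarrow\text{the indicator vector of }M_i\cap E^*.$$

These limits are nonzero, so their coordinate sums are positive. The limits for $i=1,2$ are distinct nonzero 0/1 vectors, so they are independent. Both properties hold for small rational $\delta$. Finally, $\ell_i$ is $-\pi_i/\alpha_i$ times the differential of $\log\pi_i$, which gives the lemma. ∎

Fix this $z$. All the $\ell_J$ then have rational coefficients. Also fix a closed rational box inside $(0,1)^{E^*}$ with $z$ in its interior.

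**The background.** Take pairwise separated witnesses $W_1,\dots,W_m$, and let $w=\sum_i|W_i|$. Let $N$ be a large integer constant, and let $\nu_1,\dots,\nu_m\ge N$ be integers. Make each $g\in\bigcup_iW_i$ absent with probability $2^{-\sum_{i:g\in W_i}\nu_i}$. Let $b_J$ be the probability that the resulting random world $G$ falsifies $d_J$.

- **(B1)** If $i\in J$ and $|J|\ge2$, then $b_J\le w2^{-N}b_i$. Indeed, $G\cap W_i$ and $G\setminus W_i$ are separated, and the former falsifies $d_i$. So $d_i(G)$ depends only on $G\setminus W_i$. Falsifying a second clause requires $W_i\not\subseteq G$, an independent event of probability at most $w2^{-N}$.
- **(B2)** Raising one $\nu_h$ by $1$ multiplies each $b_J$ by a factor in $[2^{-w},2^w]$. Indeed, each tuple's probabilities of presence and absence change by a factor of at most $2$.
- **(B3)** If $\nu_j=N$ for all $j\ne h$, then $b_h\ge P(G\subseteq W_h)\ge2^{-wN}$, while $b_j\le P(W_h\not\subseteq G)\le w2^{-\nu_h}$ for $j\ne h$.

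For an integer $k\ge1$ and active $J$, define
$$c_J=(-1)^{|J|+1}\,b_J\,f_J(z)^{2k}\alpha_J(z)^k,\qquad L=\sum_{J\text{ active}}c_J\ell_J.$$

**Lemma 11.** *If the constant $N$ is large enough, then in time polynomial in $k$ one can find $\nu$ and a rational vector $u$ with*
$$L(u)=0,\qquad L(z)\ne0,\qquad H:=\sum_{J\text{ active}}c_J\ell_J(u)^2>0.$$

*Proof.* Write $c^*=\max_{i\in I}c_i$. For $i\in J$ we have $f_J\le f_i$ and $f_J\alpha_J\le f_i\alpha_i$. So (B1) gives
$$|c_J|\le w2^{-N}c^*\qquad\text{for active }J\text{ with }|J|\ge2.\tag{4}$$

Start from $\nu=(N,\dots,N)$, and let $i_0\in I$ attain $c^*$. Choose $h\in\{1,2\}$ with $\ell_h$ not parallel to $\ell_{i_0}$, and raise $\nu_h$ one unit at a time. By (B3), $h$ attains $c^*$ after $O(k)$ steps.

Stop at the first moment when some index $j$ attaining $c^*$ has $\ell_j$ not parallel to $\ell_{i_0}$. Let $i$ be an index that attained the maximum one step earlier, or $i_0$ if no step was taken. Then $\ell_i$ and $\ell_j$ are independent, $c_j=c^*$, and $c_i\ge4^{-w}c^*$ by (B2).

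For each independent pair $\ell_i,\ell_j$, fix in advance rational vectors $u',u''$ on which $(\ell_i,\ell_j)$ takes the values $(1,0)$ and $(0,1)$. Choose rationals $\xi,\zeta$ with $\max(|\xi|,|\zeta|)=1$ such that $u=\xi u'+\zeta u''$ satisfies $L(u)=0$. The norm of $u$ is bounded independently of $k$ and $N$.

The singletons contribute at least $4^{-w}c^*$ to $H$. By Lemma 10, they contribute at most $-c^*\min_{i\in I}|\ell_i(z)|$ to $L(z)$. By (4), the other sets contribute $O(2^{-N}c^*)$ to both sums, with a constant independent of $k$ and $N$. For large $N$, therefore, $H>0$ and $L(z)<0$. ∎

**The reduction.** The following problem is NP-complete: given integers $s_1,\dots,s_{2k}$ with sum zero, decide whether some $k$ of them sum to zero. It is Partition with equal cardinalities [Garey and Johnson, 1979, SP12], after subtracting the mean and clearing denominators.

Take $\nu$ and $u$ from Lemma 11. Let $\kappa_J$ be half the second derivative of $\log\alpha_J$ at $z$ in direction $u$, which is rational. For a number $\eta>0$ chosen below, put
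$$\rho=-\frac{\sum_{J\text{ active}}c_J\kappa_J}{L(z)},\qquad z^{(j)}=z+\eta s_ju+\eta^2s_j^2\rho z.$$

The instance consists of the background and $2k$ copies of the gadget, all pairwise separated. The copies are disjoint from each other and from the background, since $E$ has no ground tuple. Copy $j$ has parameters $z^{(j)}$. The open tuples are the copies of $t$, which lie in one relation, and the budget is $k$.

By monotonicity we need only consider sets $X\subseteq[2k]$ of size $k$. By (1) and inclusion–exclusion, the probability that $Q$ fails is
$$\Psi_X(\eta)=\sum_{J\ne\emptyset}(-1)^{|J|+1}b_J\prod_{j=1}^{2k}f_J(z^{(j)})\prod_{j\in X}\alpha_J(z^{(j)}).\tag{5}$$
This is a polynomial in $\eta$, and its inactive terms do not depend on $X$.

Put $\sigma=\sum_{j\in X}s_j$ and $\tau=\sum_{j\in X}s_j^2$. For active $J$, expansion at $\eta=0$ gives
$$\sum_{j\in X}\log\alpha_J(z^{(j)})=k\log\alpha_J(z)+\eta\sigma\ell_J(u)+\eta^2\tau\bigl(\kappa_J+\rho\ell_J(z)\bigr)+O(\eta^3).$$
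Since the $s_j$ sum to zero, we also have
$$\sum_{j=1}^{2k}\log f_J(z^{(j)})=2k\log f_J(z)+\gamma_J\eta^2+O(\eta^3),$$
where $\gamma_J$ does not depend on $X$. The term of $J$ in (5) is therefore
$$c_J\Bigl[1+\eta\sigma\ell_J(u)+\eta^2\Bigl(\gamma_J+\tau\bigl(\kappa_J+\rho\ell_J(z)\bigr)+\tfrac12\sigma^2\ell_J(u)^2\Bigr)\Bigr]+O(\eta^3).$$

Sum over $J$. The terms linear in $\sigma$ cancel because $L(u)=0$, and the terms in $\tau$ cancel by the choice of $\rho$. Hence
$$\Psi_X(\eta)=\psi(\eta)+\tfrac12H\sigma^2\eta^2+\eta^3\Delta_X(\eta),$$
where $\Delta_X$ is a polynomial and $\psi$ is a polynomial of degree at most two that does not depend on $X$. We can compute $\psi$ by expanding (5) for any one $X$.

It remains to bound the error uniformly. Let $\Gamma_0\ge1$ bound the sum of the absolute values of the coefficients of each $f_J(z^{(j)})$ and $(f_J\alpha_J)(z^{(j)})$, as polynomials in $\eta$. Then $|\Delta_X(\eta)|\le\Gamma:=2^m\Gamma_0^{2k}$ for all $X$ and $0\le\eta\le1$.

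Choose a positive rational $\eta\le\min(1,H/(8\Gamma))$, small enough that every $z^{(j)}$ lies in the fixed box. All these numbers have polynomial length and are computable in polynomial time.

If $\sigma=0$, then $\Psi_X\le\psi(\eta)+H\eta^2/8$. Otherwise $\sigma^2\ge1$, and $\Psi_X\ge\psi(\eta)+3H\eta^2/8$. So the partition instance is solvable exactly when
$$\overline P(Q)\ge1-\psi(\eta)-H\eta^2/4.$$
This proves the claims for $\mathrm{MTP}^{\rm ind}$ and $\mathrm{MTP}$.

**Fractional completions.** In the common case, use the same instance with mass budget $k\lambda$. By monotonicity we may assume that all of it is spent. If copy $j$ of $t$ receives probability $p_j$, the failure probability is
$$\Psi(p)=\sum_{J\ne\emptyset}(-1)^{|J|+1}b_J\prod_j\bigl(f_J(z^{(j)})-p_jq_J(z^{(j)})\bigr).$$
In the mixed derivative with respect to $p_j$ and $p_{j'}$, where $j\ne j'$, those two factors are replaced by $q_J(z^{(j)})q_J(z^{(j')})$. The singleton terms of this derivative are nonnegative.

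Let $\beta>0$ be a lower bound, on the fixed box, for every $q_i$ that is not identically zero. A set pivotal for $d_J$ is pivotal for some $d_i$ with $i\in J$. By (B1), a nonzero term with $|J|\ge2$ therefore has absolute value at most $w2^{-N}\beta^{-2}$ times the term of such an $i$. The constant $\beta$ does not depend on $N$, so we may require $2^mw2^{-N}\beta^{-2}\le1$. All these mixed derivatives are then nonnegative.

As $\Psi$ is multilinear, it is consequently concave along every line that moves mass from one $p_j$ to another. Whenever two coordinates lie strictly between $0$ and $\lambda$, we can move mass until one reaches an endpoint, without increasing $\Psi$. The total is $k\lambda$, so this process ends in $\{0,\lambda\}^{2k}$. The fractional and discrete optima of the instance thus coincide. ∎

### A.5 Proof of Theorem 7

**Parts 1 and 2.** A query that is not inversion-free has a strong conflict by Theorem 3(2). So do $Q_1$ and $Q_2$. Apply Theorem 5(2).

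**Part 3.** By A.1, each minterm of a clause is a copy of a component of an image of a disjunct. A non-ground tuple of that component contains the image, outside $C$, of some variable. That variable also occurs in an atom of another relation, whose image lies in the same component. So no non-ground tuple is a minterm by itself, and every conflict is strong. Apply Theorems 4 and 5(2).

**Part 4.** Call a conjunctive query *simple* if it is hierarchical and has no self-joins. Lineages of simple queries have read-once AND/OR formulas, constructible in polynomial time [Olteanu and Huang, 2008]. The recurrence of Theorem 4 applies to them.

Let $Q$ be minimal, ranked and not simple. We prove hardness by induction on the number of atoms plus variables, allowing nullary relations.

The connected components of $Q$ are $\emptyset$-clauses. By minimality none implies another, so they form the $\emptyset$-normal form. *Freezing* a component means replacing its variables by distinct constants. By minimality again, this gives a minterm of that component which satisfies no other component.

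*Case 1: two components share a relation.* No atom repeats a variable, so we can freeze both components to contain the same tuple $t$. This gives a conflict. It is strong, since if $\{t\}$ satisfied one component, then the frozen copy of the other would satisfy it too. Theorem 5 applies.

*Case 2: there are several components, and no two share a relation.* Some component is not simple, and it is NP-hard by induction. It reduces to $Q$ by adding frozen copies of the other components with probability $1$.

*Case 3: $Q$ is connected.* We may assume that it has no strong conflict. It has at least two atoms, so its frozen copy lies in a block $K$. By Lemma 2(2), the set $A$ of constants common to all tuples of $K$ is nonempty. Its members are frozen variables that occur in every atom.

Take two atoms of the same relation. A permutation carrying one frozen atom to the other preserves $K$, and hence $A$. So $A$ occupies the same positions in both atoms. As $Q$ is ranked, the least variable $x$ of $A$ occupies the first of those positions in both.

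Delete the position of $x$ from every relation to obtain a query $Q^-$. It is ranked and not simple. It is minimal, because any endomorphism extends to $Q$ by fixing $x$. By induction $Q^-$ is NP-hard. It reduces to $Q$ by inserting one fixed constant at the deleted position of every tuple. ∎

### A.6 Proof of Theorem 8

Let $n$ be the number of tuples in $\mathcal P$ and $O$. Build a layered OBDD of constant width $w$ for the lineage on these tuples. Run two copies together, the first on a random world and the second on the same world with its open tuples removed.

After $i$ tuples, a partial completion determines a distribution $v$ on at most $w^2$ pairs of nodes. The next distribution is obtained by applying a nonnegative matrix that depends only on the next tuple and its probability. The gain is the final probability that the first copy accepts and the second rejects.

**Discrete completions.** Let $\delta=\varepsilon/n$. At each layer, extend every stored partial completion in all feasible ways. Then keep one representative for each combination of budgets used and values $\lfloor\log_{1+\delta}v_j\rfloor$, treating zero coordinates separately.

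Nonzero coordinates are at least $2^{-\Lambda}$, where $\Lambda$ is polynomial in the input size. Hence only polynomially many representatives are kept. Their distributions are computed exactly and have polynomial length.

By induction, every feasible partial completion of length $i$, with distribution $v$, has a representative that uses the same budgets and whose distribution is at least $(1+\delta)^{-i}v$ in every coordinate. Indeed, nonnegative matrices preserve this inequality, and choosing a representative loses one further factor of $1+\delta$. The best final representative therefore has at least $(1+\delta)^{-n}\ge1-\varepsilon$ times the optimal gain.

**Fractional completions.** Relations with $b_R=0$ receive nothing. For the others, put $\mu_R=\min(\lambda,b_R/n)$. Let $p$ be an optimal completion. The assignment $(1-\varepsilon)p_t+\varepsilon\mu_R$, for $t$ in relation $R$, is feasible by convexity. Rounding it down to multiples of $\varepsilon\mu_R$ gives a feasible $p'\ge(1-\varepsilon)p$.

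Let $s$ be the largest number of atoms in a disjunct. A world for $(1-\varepsilon)p$ can be sampled from a world for $p$ by keeping each open tuple with probability $1-\varepsilon$. A given match of $Q$ survives with probability at least $(1-\varepsilon)^s$, and the other tuples are unchanged. By monotonicity, $p'$ has at least $(1-\varepsilon)^s$ times the optimal gain.

Every feasible probability is at most $\min(\lambda,b_R)\le n\mu_R$. Each tuple thus has at most $n/\varepsilon+1$ grid values, and each relation uses at most $n^2/\varepsilon$ grid units. Apply the discrete algorithm with these choices, and rescale $\varepsilon$ by the constant $s+1$. ∎

### A.7 Proof of Proposition 9

We use the following result of Feige [1998, Section 5]. For every $\delta>0$, given a set system on $n$ elements and an integer $k$, it is NP-hard to distinguish these two cases:

- some $k$ sets cover all elements;
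- no $k$ sets cover more than $(1-1/e+\delta)n$ elements.

For fixed $\delta$, his construction starts from bounded-occurrence formulas and uses constantly many provers and repetitions, with partition systems of constant size. Set sizes and element frequencies are therefore bounded by a constant $\Delta$.

Put $d=\Delta^2+1$ and
$$M_d=\bigvee_{i\le d}R(x_1,\dots,x_d),U_i(x_i)\ \ \vee\bigvee_{i<j\le d}U_i(x),U_j(y).$$
The case $d=3$ of this pattern is the hard query of Friedman and Van den Broeck. The query $M_d$ has no self-joins.

To see that it is safe, let $a_i$ be the probability that $U_i$ is empty, and let $h_i$ be the hierarchical query $R(x_1,\dots,x_d),U_i(x_i)$. If $M_d$ fails, then at most one $U_i$ is nonempty. Hence
$$P(\neg M_d)=\prod_ia_i+\sum_i\bigl(P(\neg h_i)-a_i\bigr)\prod_{j\ne i}a_j,$$
which is computable in polynomial time.

Colour the elements greedily with $d$ colours so that no set repeats a colour. For each set, create an open $R$-tuple whose $i$th argument is its element of colour $i$, or a dummy constant if there is none. For each element $x$ of colour $i$, give $U_i(x)$ probability $\delta/n$. Set $\lambda=1$ and $B_R=k$.

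If $k$ sets cover everything, then choosing them makes the query newly true whenever exactly one $U$-tuple is present. The gain is then at least $\delta(1-\delta)$.

In the other case, the query holds only if the $U$-tuple of a covered element is present or two $U$-tuples are present. Every completion then has probability at most $(1-1/e+\delta)\delta+\delta^2$.

The gain never exceeds the probability, so both objectives have a gap of ratio $(1-1/e+2\delta)/(1-\delta)$. For small $\delta$ this is below $1-1/e+\varepsilon$. ∎
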